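\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\per}{per}

\begin{document}

\title[The Size of Compositional Abstractions]{The Size of Compositional Abstractions for Linear Networks of Scalar Components: Permanent and mixed volume bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Approximate composition, introduced by Saoud, Jagtap, Zamani and Girard, assembles a symbolic model of a network from models of its components without any small-gain condition. We ask how many states such a model needs before safety synthesis can succeed on it. We treat discrete-time linear networks of $N$ scalar components, and local abstractions whose states stand for arbitrary intervals. For autonomous networks with spectral radius at most a fixed $\theta<1$, the least number of composed states is the permanent of an explicit gain matrix, up to a factor $N^{O(N)}$. The least size of a controller domain is a mixed volume, up to a polylogarithmic factor when $N$ is fixed. Approximate composition of uniform grids attains both bounds. Two examples follow. Among autonomous deadbeat networks of spectral norm at most a fixed $\gamma>1$, with $N$ a power of four, the worst cases of the two sizes are $\gamma^{(1+o(1))N^2}$ and $\gamma^{(1/2+o(1))N^2}$, on a network that has a one-state monolithic abstraction. For a diffusive line controlled from one end, both sizes jump from $1$ to $2^{\Theta(N^2)}$ at the small-gain threshold, while $2^{O(N)}$ monolithic states suffice.
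\end{abstract}

\maketitle

\section{Introduction}

Abstraction-based synthesis replaces a control system by a finite one, solves a game on the finite system, and refines the solution \cite{Tab09}. For networks, the finite system is often assembled from abstractions of the components. Most results of this kind assume a small-gain or dissipativity condition \cite{PPD16,SZ19,ZA17}.

Saoud, Jagtap, Zamani and Girard \cite{SJZG20} dispense with such conditions. Their \emph{approximate composition} tolerates a bounded mismatch between an output and the internal input that it feeds, and it accepts local abstractions of different types. Their \emph{bottom-up synthesis} discards locally unsafe states before composing. The framework has since been developed further \cite{BSJS22,SSSJS26}. It suggests two ways to make the composed model smaller: choose better local abstractions, or prune more aggressively. In this paper, we bound what either can achieve.

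We consider discrete-time linear networks $S$ of $N$ scalar components, with state matrix $A$ and the unit cube as safe set. A local abstract state may stand for any interval of positive length, and the concrete system applies the external input chosen on the abstraction. We ask only that synthesis return a nonempty safety controller. Let $\mathsf p(S)$ be the least number of states of a composed abstraction on which this happens. It bounds from below the size of the system composed by a bottom-up procedure. Let $\mathsf s(S)\le\mathsf p(S)$ be the least number of states in the domain of the controller. It bounds from below what remains after any pruning. Our contributions are in three parts.

First, we characterize both numbers for networks with spectral radius at most $\theta<1$. From the responses of the network to errors on its connections we form a permanent $\mathcal P$ and a mixed volume $\mathcal M$, and we prove
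\[
\frac{\mathcal P}{(C_\theta N^3)^N}\le \mathsf p(S)\le(4e)^N\mathcal P,
\qquad
\frac{\mathcal M}{\big[C_\theta\nu^2(N^4+\log\mathcal M)\big]^{N^2}}\le \mathsf s(S)\le(4e)^N\mathcal M .
\]
The first lower bound is for autonomous networks. The second allows each component $\nu$ input values, and it is sharp up to a polylogarithmic factor when $N$, $\theta$ and $\nu$ are fixed. Both upper bounds come from the construction of \cite{SJZG20} on uniform grids.

Second, we determine the worst case among autonomous networks with $A$ nilpotent and $\|A\|_2\le\gamma$. For every fixed $\gamma>1$, as $N$ runs through the powers of four, it is
\[
\mathsf p(S)=\gamma^{(1+o(1))N^2},\qquad \mathsf s(S)=\gamma^{(1/2+o(1))N^2}.
\]
One network attains both values. On it, the best possible pruning saves a square root over bottom-up synthesis, and the result is still superexponential in $N$. For large $N$ its components are all contractions, and it has a monolithic abstraction with one state.

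Third, we show that the same growth occurs for a diffusive line of identical stable components controlled from one end. If the gain of a component from its two neighbors is at most one, then one state suffices. If it exceeds one, then both sizes are $2^{\Theta(N^2)}$, whereas a monolithic abstraction needs only $2^{O(N)}$ states.

\textbf{Related works:}
The closest earlier work is by Weber, Rungger and Reissig \cite{WRR17}. They choose the aspect ratio of a uniform grid so as to minimize a predicted number of transitions, and they relate this problem to doubly stochastic scaling. Our upper bound on $\mathsf p(S)$ minimizes a functional of the same form for a different matrix. To evaluate our minima we use Gurvits's mixed volume version \cite{Gur09} of the van der Waerden inequality of Egorychev and Falikman.

Delimpaltadakis and Gleizer \cite{DG25} use rate-distortion theory to bound the size of an abstraction in terms of its average accuracy over a finite horizon. The theory of invariance entropy \cite{NEMM04,CK09} bounds the data rate needed for safety. For deterministic linear systems that rate is given by the unstable eigenvalues. Both theories allow cells of arbitrary shape, so neither measures the cost of being compositional. Lemma~\ref{lem:volume} adapts the volume argument of invariance entropy. The sensitivity of quantized computations to the choice of coordinates is also classical: it appears as the wrapping effect in interval analysis \cite{Moo66} and as roundoff noise gain in digital filters \cite{MR76}.

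Our lower bounds differ from these results in the following respects:
\begin{itemize}
\item They cover non-uniform grids, overlapping cells and local abstractions with memory.
\item They assume no accuracy requirement, and they can be large for stable networks.
\item They grow like $2^{\Omega(N^2)}$ at bounded gain, and they separate compositional from monolithic abstractions.
\end{itemize}
We know of no earlier bounds of this kind.

\section{Linear Networks and Compositional Abstractions}

\textbf{Notations:} We write $I=\{1,\ldots,N\}$, and $e_1,\ldots,e_N$ for the standard basis of $\R^N$. The symbols $\|\cdot\|$ and $\|\cdot\|_2$ denote the infinity and Euclidean norms and the induced matrix norms. The spectral radius is $\rho(\cdot)$. Absolute values and inequalities of vectors and matrices are entrywise. For $r\ge0$, let $\Box(r)=\{x\in\R^N\mid |x|\le r\}$. A \emph{box} is a product of compact intervals of positive length. Coordinate projections are written $\pi_i$ and $\pi_D$, and $Q_{J'J}$ is the submatrix of $Q$ with rows $J'$ and columns $J$. The logarithm $\log$ has base two. Constants $C$ depend only on their subscripts and may change from line to line.

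A \emph{linear network} $S$ is a system
\begin{equation}\label{eq:network}
x^+=Ax+u,\qquad x\in\R^N,\quad u\in U=\prod_{i\in I}U_i,\quad 0\in U_i\subseteq\R .
\end{equation}
Its component $S_i$ has state and output $x_i$ and external input $u_i$. The internal inputs of $S_i$ are the outputs of the components in $\mathcal N(i)=\{j\ne i\mid a_{ij}\neq0\}$. The network is \emph{autonomous} if $U=\{0\}$. The safe set is $\mathfrak S=[-1,1]^N$.

\begin{definition}\label{def:abstraction}
A \emph{compositional abstraction} of $S$ consists, for each $i\in I$, of
\begin{itemize}
\item a set $\hat X_i$ of local states, with $\hat X=\prod_i\hat X_i$;
\item a compact interval $E_i(q_i)$ of positive length for each $q_i\in\hat X_i$, called its cell;
\item a set-valued map $\hat\Delta_i:\hat X\times U\rightrightarrows\hat X_i$.
\end{itemize}
With $E(q)=\prod_iE_i(q_i)$ and $\hat\Delta(q,u)=\prod_i\hat\Delta_i(q,u)$, we require
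\begin{equation}\label{eq:sound}
AE(q)+u\subseteq\bigcup_{q'\in\hat\Delta(q,u)}E(q')\qquad\text{whenever }\hat\Delta(q,u)\neq\emptyset .
\end{equation}
\end{definition}

This definition keeps two features of \cite{SJZG20}. Successor sets are products, as in their Definition~3.1. The relation $\{(x,q)\mid x\in E(q)\}$ is a product, as in their Theorems~4.1 and~4.2. Condition \eqref{eq:sound} is the transition condition of an alternating simulation in which external inputs are matched exactly.

Nothing else is prescribed. Cells may overlap, differ in length or coincide, so local states may carry memory. There is no composition parameter, and $\hat\Delta_i$ may read the whole abstract state. Lower bounds for this class therefore apply to every sound way of tightening the composition parameter of \cite{SJZG20}.

\begin{definition}\label{def:certificate}
A \emph{certificate} is a finite nonempty set $W\subseteq\hat X$ such that every $q\in W$ satisfies $E(q)\subseteq\mathfrak S$ and has an input $u_q\in U$ with $\emptyset\ne\hat\Delta(q,u_q)\subseteq W$. We write $\Omega_W=\bigcup_{q\in W}E(q)$ and define
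\[
\mathsf s(S)=\min|W|,\qquad \mathsf p(S)=\min\prod_{i\in I}|\pi_iW| ,
\]
where the minima run over all certificates of all compositional abstractions of $S$.
\end{definition}

A certificate is the domain of a safety controller. A procedure that discards local states, composes the rest and then finds $W$ must have kept $\pi_iW$ for each $i$. Hence it composes at least $\mathsf p(S)$ states. Conversely, one may restrict $\hat X_i$ to $\pi_iW$ and replace $\hat\Delta_i(q,u)$ by $\emptyset$ when it is not contained in $\pi_iW$. So $\mathsf p(S)$ is exactly the least number of states of a compositional abstraction that has a certificate.

For comparison, a \emph{monolithic abstraction} has any state set, any transition map, and any compact cells with nonempty interior, subject to \eqref{eq:sound}. Its certificates are defined in the same way.

Condition \eqref{eq:sound} makes $\Omega_W$ controlled invariant for \eqref{eq:network}. The product form of the transitions gives more: each component may be updated from a different point of the current cell.

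\begin{lemma}\label{lem:decoupling}
Let $W$ be a certificate, $q\in W$, and $x^1,\ldots,x^N\in E(q)$. Then the point $z$ with $z_i=(Ax^i+u_q)_i$ belongs to $\Omega_W$.
\end{lemma}
\begin{proof}
By \eqref{eq:sound} applied to $x^i$, there is $q_i'\in\hat\Delta_i(q,u_q)$ with $z_i\in E_i(q_i')$. Then $q'=(q_1',\ldots,q_N')\in\hat\Delta(q,u_q)\subseteq W$ and $z\in E(q')$.
\end{proof}

\section{Error Responses and Approximate Composition}

\subsection{Two invariants of a stable network}
Suppose that component $i$ misreads $x_j$ by one unit. The state is displaced by $a_{ij}e_i$, and $t$ steps later by $a_{ij}A^te_i$.

\begin{definition}
Let $\rho(A)<1$. For $j\in I$, the family $V_j$ of \emph{error responses} consists of $e_j$ and of the vectors $a_{ij}A^te_i$, indexed by $(i,t)\in I\times\N_0$. We call $t$ the \emph{delay}, and we give $e_j$ delay zero. Set $G_{ij}=\sum_{v\in V_j}|v_i|$, that is, $G=\mathrm{Id}+\sum_{t\ge0}|A^t|\,|A|$, and define
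\[
\mathcal P(A)=\per G,\qquad
\mathcal M(A)=\sum_{v^1\in V_1,\ldots,v^N\in V_N}|\det(v^1,\ldots,v^N)| .
\]
\end{definition}

Expanding the determinants gives $1\le\mathcal M(A)\le\mathcal P(A)<\infty$. Let $Z_j=\sum_{v\in V_j}[-v,v]$, a convergent Minkowski sum of segments. The volume of a finite sum of segments $[-v,v]$ is $2^N$ times the sum of the absolute determinants of all $N$-element subfamilies \cite{She74}. This passes to the limit. Hence $2^N\mathcal M(A)$ is the coefficient of $\eta_1\cdots\eta_N$ in $\vol(\sum_j\eta_jZ_j)$. Up to normalization, $\mathcal M(A)$ is thus the mixed volume of $Z_1,\ldots,Z_N$.

\begin{example}
For $A=\gamma\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$ we have $A^2=0$, and
\[
\mathcal M(A)=8\gamma^3+6\gamma^2+2\gamma+1,\qquad
\mathcal P(A)=(2\gamma^2+\gamma+1)^2+(2\gamma^2+\gamma)^2 .
\]
For the autonomous network, the theorems below give $\mathsf p(S)=\Theta(\gamma^4)$ and $\mathsf s(S)=\gamma^{3+o(1)}$ as $\gamma\to\infty$.
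\end{example}

The next lemma compares the two sums with their largest terms.

\begin{lemma}\label{lem:largest}
Let $\rho(A)\le\theta<1$. Then:
\begin{itemize}
\item[(i)] $G_{ij}\le C_\theta N^2\sup_{v\in V_j}|v_i|$ for all $i,j\in I$;
\item[(ii)] there are $v^j\in V_j$, all of delay less than $N$, with $\mathcal M(A)\le C_\theta^{N^2}|\det(v^1,\ldots,v^N)|$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of $A$. Newton interpolation and the Cayley--Hamilton theorem give
\[
A^t=\sum_{k=0}^{N-1}\mathrm h_{t-k}(\lambda_1,\ldots,\lambda_{k+1})\prod_{l=1}^k(A-\lambda_l\mathrm{Id})=:\sum_{s=0}^{N-1}c_{t,s}A^s ,
\]
where $\mathrm h_d$ is the complete homogeneous symmetric polynomial of degree $d$, and $\mathrm h_d=0$ for $d<0$. Put $\omega=2/(1+\theta)>1$. The coefficients of the $k$th product have moduli summing to at most $(1+\theta)^k$. Also
\[
\sum_t\omega^t|\mathrm h_{t-k}(\lambda_1,\ldots,\lambda_{k+1})|\le\omega^k(1-\omega\theta)^{-k-1}\le\omega^k\Big(\frac2{1-\theta}\Big)^{k+1}.
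\]
Therefore $\sum_{t,s}\omega^t|c_{t,s}|\le\Lambda:=(4/(1-\theta))^N$.

For (i), let $g=\sup_{v\in V_j}|v_i|$ and $t_0=\lceil\log\Lambda/\log\omega\rceil\le C_\theta N$. Fix $k\in I$. The terms $|a_{kj}(A^t)_{ik}|$ with $t<t_0$ sum to at most $t_0g$. Those with $t\ge t_0$ sum to at most $\omega^{-t_0}\Lambda g\le g$. Thus $G_{ij}\le(1+N(t_0+1))g$.

For (ii), write each member of $V_j$ as a combination of members of delay less than $N$. Over all of $V_j$, the coefficients used have moduli summing to at most $1+N\Lambda\le C_\theta^N$. The claim follows from multilinearity of the determinant.
\end{proof}

\subsection{Upper bounds from uniform grids}
We now apply the construction of \cite{SJZG20} to grids. Given $\eta\in\R^N$ with positive entries, let $\hat X_i=\eta_i\Z$ and $E_i(q_i)=[q_i-\eta_i/2,q_i+\eta_i/2]$. The local abstraction $\hat S_i$ has internal inputs $\hat w_j\in\eta_j\Z$, $j\in\mathcal N(i)$. It moves from $q_i$ to every $q_i'$ with
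\[
\Big|q_i'-a_{ii}q_i-\sum_{j\in\mathcal N(i)}a_{ij}\hat w_j-u_i\Big|\le\tfrac12\eta_i+\tfrac12(|A|\eta)_i .
\]
Measure the $i$th output in units of $\eta_i$. In the terminology of \cite{SJZG20}, there is then a $(\frac12,\frac12)$-approximate simulation relation from $S_i$ to $\hat S_i$, and the prescribed composition parameter is $\hat M=(1,\ldots,1)$. Accordingly, let $\hat\Delta_i(q,u)$ collect the successors of $q_i$ over all $\hat w$ with $|\hat w_j-q_j|\le\eta_j$. Call the result $\hat S_\eta$.

Taking $\hat w_j=q_j$ shows that $\hat S_\eta$ satisfies \eqref{eq:sound} and has nonempty successor sets. Every $q'\in\hat\Delta(q,u)$ satisfies
\begin{equation}\label{eq:step}
|q'-Aq-u|\le\tfrac12\eta+\tfrac32|A|\eta .
\end{equation}
We choose $\eta$ with the help of the following result.

\begin{lemma}[{Gurvits \cite[Theorem~2.1]{Gur09}}]\label{lem:gurvits}
Let $K_1,\ldots,K_N\subseteq\R^N$ be compact and convex, and let $c$ be the coefficient of $\eta_1\cdots\eta_N$ in the polynomial $\vol(\sum_j\eta_jK_j)$. Then
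\[
\inf_{\eta>0}\frac{\vol(\sum_j\eta_jK_j)}{\eta_1\cdots\eta_N}\le\frac{N^N}{N!}\,c .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
If $\rho(A)<1$, then $\mathsf s(S)\le(4e)^N\mathcal M(A)$ and $\mathsf p(S)\le(4e)^N\mathcal P(A)$. Each bound is witnessed by a certificate of some $\hat S_\eta$.
\end{theorem}
\begin{proof}
We use the usual series for a disturbance invariant set \cite{KG98}. Let
\[
\Gamma=\sum_{t\ge0}A^t\,\Box(|A|\eta),\qquad K=2\Gamma+\tfrac12\Box(\eta),\qquad W=K\cap\hat X .
\]
The set $W$ is finite and contains $0$. Since $A\Box(\eta)\subseteq\Box(|A|\eta)$,
\[
AK+\tfrac12\Box(\eta)+\tfrac32\Box(|A|\eta)\subseteq2A\Gamma+2\Box(|A|\eta)+\tfrac12\Box(\eta)=K .
\]
By \eqref{eq:step}, $\hat\Delta(q,0)\subseteq W$ for all $q\in W$. Moreover
\[
\Omega_W\subseteq2\big(\Gamma+\Box(\eta)\big)=2\sum_j\eta_jZ_j .
\]
The projection of the last set on the $i$th axis has length $4(G\eta)_i$. Distinct cells have disjoint interiors, so
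\[
|W|\le2^N\,\frac{\vol(\sum_j\eta_jZ_j)}{\eta_1\cdots\eta_N},\qquad
\prod_i|\pi_iW|\le4^N\,\frac{\prod_i(G\eta)_i}{\eta_1\cdots\eta_N}.
\]
For the first ratio, apply Lemma~\ref{lem:gurvits} with $K_j=Z_j$, so that $c=2^N\mathcal M(A)$. For the second, take $K_j=\prod_i[0,G_{ij}]$, so that $c=\mathcal P(A)$. As $N^N/N!<e^N$, each claimed bound holds for some $\eta$. Both ratios are unchanged when $\eta$ is multiplied by a positive number, so we may also arrange that $\Omega_W\subseteq\mathfrak S$.
\end{proof}

\section{Lower Bound for Bottom-up Synthesis}

In this section, we show that on stable autonomous networks no choice of local abstractions improves the number of composed states in Theorem~\ref{thm:upper} by more than a polynomial factor per component.

\begin{theorem}\label{thm:permanent}
If $S$ is autonomous and $\rho(A)\le\theta<1$, then $\mathsf p(S)\ge\mathcal P(A)/(C_\theta N^3)^N$.
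\end{theorem}
\begin{proof}
Let $W$ be a certificate. Put $m_i=|\pi_iW|$, and let $r_i$ be the largest length of $E_i(q_i)$ over $q_i\in\pi_iW$. We claim that $\Omega_W$ contains a translate of the segment $[0,r_jv]$ for every $j\in I$ and $v\in V_j$.

Choose $q\in W$ whose $j$th cell has length $r_j$. For $v=e_j$, the box $E(q)$ contains such a segment. For $v=a_{kj}e_k$, apply Lemma~\ref{lem:decoupling}, letting the $j$th coordinate of $x^k$ run through $E_j(q_j)$ and keeping everything else fixed. The remaining cases follow from $A\Omega_W\subseteq\Omega_W$.

Projecting the segment on the $i$th axis gives $r_j|v_i|\le m_ir_i$. By Lemma~\ref{lem:largest}(i), $G_{ij}\le C_\theta N^2m_ir_i/r_j$. The lengths cancel in each term of the permanent, and so $\per G\le N!\,(C_\theta N^2)^N\prod_im_i$.
\end{proof}

\section{Lower Bounds for Arbitrary Pruning}

Bounding $|W|$ is harder, because the longest cells of different components need not occur together in a state of $W$. We first record what a direct volume argument gives.

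\subsection{A volume bound}

\begin{lemma}\label{lem:volume}
Let $\emptyset\ne D\subseteq I$ and $t\in\N$ satisfy $\pi_DA^su=0$ for all $u\in U$ and $0\le s<t$. Then every certificate satisfies $|\pi_DW|\ge|\det(A^t)_{DD}|$.
\end{lemma}
\begin{proof}
Every $x\in\Omega_W$ can be kept in $\Omega_W$ for $t$ steps. The inputs used do not affect the coordinates in $D$ of the final state. Hence $\pi_DA^t\Omega_W\subseteq\pi_D\Omega_W$. Choose $q\in W$ maximizing $V=\vol(\pi_DE(q))>0$, and let $x$ range over $E(q)$ with its coordinates outside $D$ fixed. Then $\pi_DA^tx$ fills a set of volume $|\det(A^t)_{DD}|\,V$. On the other hand, $\vol(\pi_D\Omega_W)\le|\pi_DW|\,V$.
\end{proof}

\subsection{Errors with different delays}
Lemma~\ref{lem:volume} perturbs all coordinates at one instant. The determinants in $\mathcal M(A)$ correspond to perturbations at different instants. The room available for a later perturbation depends on the cell reached after the earlier ones, and this cell may be very thin.

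To handle this, we perturb the trajectory at random at every step, in proportion to the current cell. In a long run, each side of the cell has the same mean logarithmic length at the instants of perturbation as at the instant of observation. We then fix the dyadic scales of the cells visited and pay for this with their entropy. Finally, the same volume estimate shows that this entropy is small.

\begin{lemma}\label{lem:main}
Let $\Omega\subseteq\R^N$ be the union of a list of $m\ge1$ boxes. Let $F\in\R^{N\times N}$, $\emptyset\neq D\subseteq I$, and $g^j\in\R^N$ for $j\in D$. Suppose that each box $B$ in the list has a vector $c_B$ such that
\begin{equation}\label{eq:hypothesis}
Fx+c_B+\sum_{j\in D}(y_j-x_j)g^j\in\Omega\qquad\text{for all }x,y\in B,
\end{equation}
and that the $c_B$ take at most $\nu^N$ values. For integers $0\le t_j<T$, let $Q$ be the $D\times D$ matrix with entries $Q_{ij}=(F^{t_j}g^j)_i$. Then
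\[
|\det Q|\le m\,\big[C\nu^2(N^2T^2+\log m)\big]^{NT}.
\]
\end{lemma}
\begin{proof}
Let $n=|D|$. We may assume $|\det Q|\ge1$. Then some permutation $\sigma$ of $D$ satisfies
\begin{equation}\label{eq:sigma}
\prod_{j\in D}|Q_{\sigma(j)j}|\ge1/n!\ge N^{-n}.
\end{equation}

\emph{Step 1: a random trajectory.} Let $\xi_j(s)$, for $j\in D$ and $s\in\N_0$, be independent and uniform on $[0,1]$. Fix $x(0)\in\Omega$. Given $x(s)\in\Omega$, let $B(s)$ be the first box in the list that contains it. For $j\in D$, let $k_j(s)$ be the integer with $r/4<2^{k_j(s)}\le r/2$, where $r$ is the length of the $j$th side of $B(s)$. Let $\chi_j(s)=1$ if $x_j(s)$ is at most the midpoint of this side, and $\chi_j(s)=-1$ otherwise. Define
\begin{equation}\label{eq:process}
x(s+1)=Fx(s)+c_{B(s)}+\sum_{j\in D}\chi_j(s)\,2^{k_j(s)}\,\xi_j(s)\,g^j .
\end{equation}
By \eqref{eq:hypothesis}, $x(s+1)\in\Omega$.

Call $\zeta(s)=\big(c_{B(s)},(k_j(s),\chi_j(s))_{j\in D}\big)$ the \emph{record} at time $s$. It takes values in a finite set independent of $s$. Let $\mathcal F_s$ be the $\sigma$-algebra generated by $\xi(0),\ldots,\xi(s-1)$. It determines $x(s)$ and $\zeta(0),\ldots,\zeta(s)$. Let $P_s(z)$ be the conditional probability, given $\mathcal F_s$, that $(\zeta(s+1),\ldots,\zeta(s+T))=z$. Set
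\[
L_s=-\log P_s\big(\zeta(s+1),\ldots,\zeta(s+T)\big)\ge0 .
\]
Writing $\mathsf H$ for Shannon entropy, we have $\Ex L_s=\mathsf H(\zeta(s+1),\ldots,\zeta(s+T)\mid\mathcal F_s)$.

\emph{Step 2: a volume estimate for fixed records.} Let $J,J'\subseteq D$ have equal size, with $\det Q_{J'J}\ne0$. We claim that, almost surely,
\begin{equation}\label{eq:pointwise}
\log|\det Q_{J'J}|+\sum_{j\in J}k_j(s+T-1-t_j)-\sum_{i\in J'}k_i(s+T)\le\log m+2|J|+L_s .
\end{equation}
Condition on $\mathcal F_s$, and fix a value $z$ of the next $T$ records. Run \eqref{eq:process} for $T$ steps from $x(s)$, using the coefficients prescribed by $\zeta(s)$ and $z$ whether or not they are the true ones. The result $x^z$ is an affine function of $\xi(s),\ldots,\xi(s+T-1)$. These variables are still independent and uniform.

If the true records equal $z$, then $x^z=x(s+T)$ lies in a listed box whose $i$th side is shorter than $4\cdot2^{k_i(s+T)}$ for every $i\in D$. In that case $\pi_{J'}x^z$ lies in a set that depends only on $z$ and has volume at most $m\,4^{|J|}\prod_{i\in J'}2^{k_i(s+T)}$.

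Now fix all the random variables except $\xi_j(s+T-1-t_j)$, $j\in J$. The affine map from these to $\pi_{J'}x^z$ has determinant of modulus $|\det Q_{J'J}|\prod_{j\in J}2^{k_j(s+T-1-t_j)}$. Hence
\[
P_s(z)\le\frac{m\,4^{|J|}\prod_{i\in J'}2^{k_i(s+T)}}{|\det Q_{J'J}|\prod_{j\in J}2^{k_j(s+T-1-t_j)}},
\]
where the exponents are read from $\zeta(s)$ and $z$. This proves \eqref{eq:pointwise}.

\emph{Step 3: time averages.} For a bounded sequence $f(s)$, let $\langle f\rangle$ be the limit of $\frac1h\sum_{s=T}^{T+h-1}f(s)$. We take the limit along one sequence $h\to\infty$ for which it exists for all of the finitely many bounded sequences used below. It is unchanged by shifts of $s$. Put $\ell=\langle\Ex L_s\rangle$, which is finite. Average \eqref{eq:pointwise} with $J=J'=D$. The two sums cancel, which leaves
\begin{equation}\label{eq:leak}
|\det Q|\le m\,4^n\,2^{\ell}.
\end{equation}

\emph{Step 4: fluctuations of the scales.} For $j\in D$ and $s\ge T$, let
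\[
Y_j(s)=k_{\sigma(j)}(s)-k_j(s-1-t_j)-\log|Q_{\sigma(j)j}| .
\]
Since $\sigma$ is a permutation, \eqref{eq:sigma} gives $\sum_j\langle\Ex Y_j\rangle\le n\log N$. By \eqref{eq:pointwise} with $J=\{j\}$ and $J'=\{\sigma(j)\}$, the negative part of $Y_j(s+T)$ is at most $\log m+2+L_s$. Using $|Y|=Y+2\max(-Y,0)$, we obtain
\begin{equation}\label{eq:fluctuation}
\sum_{j\in D}\langle\Ex|Y_j|\rangle\le n\beta,\qquad\beta:=\log N+2\log m+4+2\ell .
\end{equation}

\emph{Step 5: the entropy of the records.} Each $Y_j(s)$ takes values in a translate of $\Z$, on which $\sum_ye^{-|y|/\beta}\le1+2\beta$. By Gibbs' inequality,
\[
\mathsf H(Y_j(s))\le\log(1+2\beta)+\beta^{-1}\,\Ex|Y_j(s)|\,\log e .
\]
Given the earlier records, $\zeta(s)$ is determined by $c_{B(s)}$, the $n$ signs $\chi_j(s)$, and the $Y_j(s)$. Thus
\[
\mathsf H\big(\zeta(s)\mid\zeta(0),\ldots,\zeta(s-1)\big)\le N\log\nu+n+\sum_{j\in D}\mathsf H(Y_j(s)).
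\]
By the chain rule, and since conditioning does not increase entropy, $\Ex L_s$ is at most the sum of these conditional entropies at times $s+1,\ldots,s+T$. Averaging and using \eqref{eq:fluctuation} yields
\[
\ell\le NT\log\big(2e\nu(1+2\beta)\big).
\]
Put $w=2^{\ell/(NT)}$, so that $\ell=NT\log w\le2NT\sqrt w$. The last inequality gives
\[
w\le2e\nu(9+2\log N+4\log m)+16e\nu NT\sqrt w .
\]
The final term is at most $w/2+(16e\nu NT)^2/2$. Hence $w\le C\nu^2(N^2T^2+\log m)$. By \eqref{eq:leak}, $|\det Q|\le m(4w)^{NT}$, as required.
\end{proof}

\subsection{The mixed volume bound}

\begin{theorem}\label{thm:mixed}
If $\rho(A)\le\theta<1$ and each $U_i$ has at most $\nu$ elements, then
\[
\mathsf s(S)\ge\frac{\mathcal M(A)}{\big[C_\theta\,\nu^2\,(N^4+\log\mathcal M(A))\big]^{N^2}} .
\]
\end{theorem}
\begin{proof}
Let $W$ be a certificate and $m=|W|$. We may assume $m\le\mathcal M(A)$. Take $v^1,\ldots,v^N$ from Lemma~\ref{lem:largest}(ii). There is a set $D\subseteq I$ such that $v^j=e_j$ for $j\notin D$, and $v^j=A^{t_j}g^j$ for $j\in D$. Here $t_j<N$ and $g^j=a_{p(j)j}e_{p(j)}$ for some $p(j)\in I$. If $D$ is empty, then $\mathcal M(A)\le C_\theta^{N^2}$ and we are done. Otherwise $\det(v^1,\ldots,v^N)=\det Q$, where $Q$ is the matrix of Lemma~\ref{lem:main} for $F=A$ and $T=N$.

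We check \eqref{eq:hypothesis} for the boxes $B=E(q)$, $q\in W$, with $c_B=u_q$. Given $x,y\in E(q)$, form $x^i\in E(q)$ from $x$ by replacing $x_j$ with $y_j$ for all $j\in D$ such that $p(j)=i$. Then
\[
(Ax^i+u_q)_i=\Big(Ax+u_q+\sum_{j\in D}(y_j-x_j)g^j\Big)_i ,
\]
so \eqref{eq:hypothesis} follows from Lemma~\ref{lem:decoupling}. Lemma~\ref{lem:main} now gives
\[
\mathcal M(A)\le C_\theta^{N^2}m\big[C\nu^2(N^4+\log m)\big]^{N^2}.
\]
The theorem follows because $\log m\le\log\mathcal M(A)$.
\end{proof}

\begin{remark}\label{rem:range}
Fix $\theta$ and $\nu$. Theorems~\ref{thm:upper} and~\ref{thm:mixed} give $\log\mathsf s(S)=(1+o(1))\log\mathcal M(A)$ whenever $\log\mathcal M(A)/(N^2\log2N)\to\infty$. They do not determine $\log\mathsf s(S)$ for every network with $\log\mathcal M(A)$ of order $N^2$. In that range one can apply Lemma~\ref{lem:main} to a power of $A$, which shortens the window $T$. This is how we find the worst case below.
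\end{remark}

\section{Examples}

In this section, we evaluate the two sizes at bounded gain as $N$ grows. The first example gives exact exponents. The second has identical components, at most two neighbors per component, and a control input.

\subsection{Deadbeat networks}

\subsubsection{Model description}
Let $\gamma>1$ and $N=\tau^2$, where $\tau\ge2$ is a power of two. Let $H_\tau$ be the Sylvester--Hadamard matrix of order $\tau$. Its entries are $\pm1$, its columns are orthogonal, and its first column consists of ones. Let $h_1,\ldots,h_N$ be the columns of $(H_\tau\otimes H_\tau)/\sqrt N$, each multiplied by a sign. They form an orthonormal basis. We consider the autonomous network $S_{N,\gamma}$ with
\begin{equation}\label{eq:hadamard}
A=\gamma\sum_{k=1}^{N-1}h_{k+1}h_k^\top,\qquad\text{so that}\qquad A^t=\gamma^t\sum_{k=1}^{N-t}h_{k+t}h_k^\top .
\end{equation}
Here $\|A\|_2=\gamma$ and $A^N=0$.

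If the signs are independent and uniform, then each $a_{ij}$ is $\gamma/N$ times a sum of $N-1$ independent uniform signs. By Hoeffding's inequality and a union bound, some choice of signs gives $|a_{ij}|\le2\gamma\sqrt{\ln(2N)/N}$ for all $i,j$. We fix such a choice. For large $N$, every component is then a contraction and every single connection is weak.

\subsubsection{Size of abstractions}

\begin{theorem}\label{thm:deadbeat}
The following statements hold.
\begin{itemize}
\item[(i)] If $\gamma\ge1$, every linear network with $A^N=0$ and $\|A\|_2\le\gamma$ satisfies
\[
\mathsf p(S)\le(CN^3)^N\gamma^{N^2},\qquad\mathsf s(S)\le(CN^2)^N\gamma^{N(N+1)/2}.
\]
\item[(ii)] If $\gamma>1$ and $N\ge4$ is a power of four, every certificate of a compositional abstraction of $S_{N,\gamma}$ has $|\pi_iW|\ge\gamma^{N-1}/N$ for all $i$, and
\[
\mathsf p(S_{N,\gamma})\ge N^{-N}\gamma^{N(N-1)},\qquad\mathsf s(S_{N,\gamma})\ge2^{-C_\gamma N^{3/2}\log N}\,\gamma^{N^2/2}.
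\]
\item[(iii)] The network $S_{N,\gamma}$ has a monolithic abstraction with a one-state certificate.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Each $V_j$ has at most $N^2+1$ nonzero members. A member of delay $t<N$ has Euclidean norm at most $\gamma^{t+1}$. Hence $G_{ij}\le(N^2+1)\gamma^N$ and $\mathcal P(A)\le N!\,(N^2+1)^N\gamma^{N^2}$.

Members of delay at least $t$ lie in the range of $A^t$, which has dimension at most $N-t$. So a nonzero determinant $\det(v^1,\ldots,v^N)$ has at most $N-t$ such columns, and its delays sum to at most $N(N-1)/2$. By Hadamard's inequality, $\mathcal M(A)\le(N^2+1)^N\gamma^{N(N+1)/2}$. Now apply Theorem~\ref{thm:upper}.

(ii) By \eqref{eq:hadamard}, $|(A^{N-1})_{ii}|=\gamma^{N-1}/N$. Lemma~\ref{lem:volume} with $D=\{i\}$ gives the bound on $|\pi_iW|$, and hence the bound on $\mathsf p$.

For $\mathsf s$, split $I$ into consecutive blocks $I_0,\ldots,I_{\tau-1}$ of size $\tau$. Let $\tilde Q$ be the matrix whose $j$th column, for $j\in I_l$, is
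\[
A^{l\tau}e_j=\gamma^{l\tau}\sum_{k=1}^{N-l\tau}(h_k)_j\,h_{k+l\tau}.
\]
When its columns are expressed in the basis $h_1,\ldots,h_N$, this matrix is block triangular. Its $l$th diagonal block is $\gamma^{l\tau}((h_k)_j)_{k\le\tau,\,j\in I_l}$. The first $\tau$ columns of $H_\tau\otimes H_\tau$ restrict to $H_\tau$ on each $I_l$. So this block equals $\gamma^{l\tau}H_\tau^\top/\sqrt N$ up to the signs of its rows, and its determinant has modulus $\gamma^{lN}\tau^{-\tau/2}$. Multiplying over $l$ gives
\[
|\det\tilde Q|=\gamma^{N(N-\tau)/2}N^{-N/4}.
\]

Let $W$ be a certificate and $m=|W|$. We apply Lemma~\ref{lem:main} to its boxes, with
\[
F=A^\tau,\quad D=I\setminus I_0,\quad g^j=Fe_j,\quad c_B=0,\quad\nu=1,\quad T=\tau,
\]
and $t_j=l-1$ for $j\in I_l$. The point in \eqref{eq:hypothesis} is the image under $F$ of a point of $B$, so it lies in $\Omega_W$. The columns of $\tilde Q$ indexed by $j\in I_0$ are the vectors $e_j$, so $\det Q=\det\tilde Q$. Therefore
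\[
\gamma^{N(N-\sqrt N)/2}N^{-N/4}\le m\,\big[C(N^3+\log m)\big]^{N^{3/2}} .
\]
If $m\ge\gamma^{N^2/2}$, there is nothing to prove. Otherwise $\log m\le N^2\log\gamma$, and the last display gives the claim.

(iii) We have $h_1^\top Ax=0$ and $h_{k+1}^\top Ax=\gamma h_k^\top x$. Hence $\{x\mid|h_k^\top x|\le c\gamma^k\text{ for all }k\}$ is invariant. For small $c>0$ it lies in $\mathfrak S$, and we take it as the only cell.
\end{proof}

\begin{remark}
Lemma~\ref{lem:main} is what makes the exponent of $\mathsf s$ sharp. A nonzero minor $\det(A^t)_{DD}$ has $|D|\le N-t$ and modulus at most $\gamma^{t|D|}$. So Lemma~\ref{lem:volume} cannot give more than $\gamma^{N^2/4}$.
\end{remark}

\subsection{A diffusive line}

\subsubsection{Model description}
Fix $0\le a<1$ and $b>0$. Let $S_N$ be the network
\[
x_i^+=ax_i+b(x_{i-1}+x_{i+1})+u_i,\qquad i\in I,\qquad x_0=x_{N+1}=0,
\]
with $U_1=[-1,1]$ and $U_i=\{0\}$ for $i>1$. This is a discretized reaction--diffusion process actuated at one end. Each component is incrementally input-to-state stable, with gain $2b/(1-a)$ from its two neighbors. The small-gain threshold is thus $a+2b=1$.

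\subsubsection{Size of abstractions}

\begin{theorem}\label{thm:line}
If $a+2b\le1$, then $\mathsf s(S_N)=\mathsf p(S_N)=1$. If $a+2b>1$, there are $c_1,c_2>0$, depending only on $a$ and $b$, such that for all large $N$,
\[
2^{c_1N^2}\le\mathsf s(S_N)\le\mathsf p(S_N)\le2^{c_2N^2},
\]
while some monolithic abstraction has a certificate with at most $2^{c_2N}$ states.
\end{theorem}
\begin{proof}
If $a+2b\le1$, the input $u=0$ keeps $\mathfrak S$ invariant, and one cell $[-1,1]$ per component suffices. From now on, let $a+2b>1$.

\emph{Lower bound.} Choose an integer $\kappa\ge2$ with $\lambda:=a+2b\cos(\pi/\kappa)>1$. Let $t=2\lfloor N/8\rfloor$, and let $D$ be the set of multiples of $\kappa$ in $(t,N-t]$. Then $|D|\ge\lfloor N/(2\kappa)\rfloor$. Since $A$ is tridiagonal, $\pi_DA^se_1=0$ for $s<t$, so Lemma~\ref{lem:volume} applies.

A walk of length $t$ on $\Z$ that starts in $D$ stays in $I$. Hence $(A^t)_{DD}$ is the same as for the two-sided infinite line. Let $v\in\R^N$ be supported on $D$, and put $\hat v(\phi)=\sum_jv_je^{\mathrm ij\phi}$. Since $t$ is even and $\hat v$ has period $2\pi/\kappa$,
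\[
v^\top A^tv=\int_{-\pi}^{\pi}(a+2b\cos\phi)^t|\hat v(\phi)|^2\frac{d\phi}{2\pi}
\ge\lambda^t\int_{-\pi/\kappa}^{\pi/\kappa}|\hat v(\phi)|^2\frac{d\phi}{2\pi}=\frac{\lambda^t}{\kappa}\|v\|_2^2 .
\]
The matrix $(A^t)_{DD}$ is symmetric, so $\mathsf s(S_N)\ge(\lambda^t/\kappa)^{|D|}\ge2^{c_1N^2}$ for large $N$.

\emph{Companion coordinates.} Let $O$ be the matrix with rows $e_N^\top A^{k-1}$, $k\in I$, and let $f^\top=-b^{1-N}e_N^\top A^N$. In the coordinates $z=Ox$ the network reads
\begin{equation}\label{eq:companion}
z_k^+=z_{k+1}\quad(k<N),\qquad z_N^+=b^{N-1}(u_1-f^\top x).
\end{equation}
Define polynomials by $p_{-1}=0$, $p_0=1$ and $p_{k+1}(y)=(y-a)p_k(y)/b-p_{k-1}(y)$. By induction, $e_{N-k}^\top=e_N^\top p_k(A)$ for $k<N$. So $O$ is invertible, and the rows of $O^{-1}$ are the coefficient vectors of these polynomials. It follows that $\|O\|$, $\|O^{-1}\|$ and $\sum_i|f_i|$ are at most $C_{a,b}^N$. By \eqref{eq:companion}, $O$ conjugates $A_f=A+e_1f^\top$ to a shift. Thus $A_f^N=0$, and $\|A_f^s\|\le C_{a,b}^N$ for all $s$.

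\emph{Compositional upper bound.} Use $\hat S_\eta$ with all $\eta_i$ equal to $\delta>0$, and take $u_q=e_1f^\top q$. By \eqref{eq:step}, successors satisfy $\|q'-A_fq\|\le d\delta$, where $d=\frac12+\frac32(a+2b)$. Hence the set $W$ of grid points in $\sum_{s<N}A_f^s[-d\delta,d\delta]^N$ is closed under these transitions. It contains $0$, and its points have norm at most $C_{a,b}^N\delta$. So $|\pi_iW|\le C_{a,b}^N$ for each $i$. For small $\delta$, the cells are safe and the inputs lie in $U$.

\emph{Monolithic upper bound.} Let $K=\{x\mid\|Ox\|\le\delta\}$, with $\delta$ so small that $K\subseteq\mathfrak S$ and $|f^\top x|\le1$ on $K$. The interval $f^\top K$ has length at most $C_{a,b}^N\delta$. Divide it into at most $C_{a,b}^N$ equal closed intervals of length at most $b^{1-N}\delta$. Take their preimages in $K$ as cells and their midpoints as inputs. By \eqref{eq:companion}, every cell is mapped into $K$. These cells therefore form a certificate.
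\end{proof}

\begin{remark}
The lower bounds on $\mathsf s$ in Theorems~\ref{thm:deadbeat} and~\ref{thm:line} use only that $\Omega_W$ is a controlled invariant union of boxes. They also hold for monolithic rectangular grids in the original coordinates. The small monolithic abstractions avoid them by mixing the coordinates of different components, which a product relation cannot do.
\end{remark}

\section{Conclusion}

We bounded the size of compositional abstractions that certify safety for linear networks of scalar components. On stable networks, approximate composition of well-scaled uniform grids is optimal under the hypotheses, and within the factors, of Theorems~\ref{thm:permanent} and~\ref{thm:mixed}. Small-gain conditions are not needed for soundness. Without them, however, $2^{\Omega(N^2)}$ states can be necessary, whatever intervals are used as local cells and however the result is pruned.

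Two questions remain open. The first is whether the factor lost in Theorem~\ref{thm:mixed} can be reduced to $2^{o(N^2)}$ for all autonomous networks of bounded norm. The second concerns components of higher dimension. Their cells can rotate as well as stretch, and the entropy estimate in Lemma~\ref{lem:main} does not cover this.

\end{document}
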